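# HOW FAR CAN TWONN BE MOVED? EXACT RANGES UNDER NEGLIGIBLE EDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On $n$ Gaussian points in $D$ dimensions, pooled TwoNN concentrates around a known function of sample size and covariance. We determine which values it takes on clouds that are almost the same as the sampled one. For subexponential $n$, we prove that TwoNN is an explicit function of the participation ratio and the nearest-neighbor in-degrees, simultaneously for all subsamples that omit $o(n)$ points. No choice of $n^\gamma$ deletions has a first-order effect when $\gamma\le 2/3$. For larger $\gamma$, the attainable values fill an explicit interval, whose endpoints differ by a factor approaching three. For exponential $n$, the logarithm of the critical number of deletions is a mutual information. We also study linear maps that are fitted to the sample and have condition number tending to one. For subexponential $n$, they can always reduce TwoNN to a vanishing fraction of its value. When $n=D^a$, the largest factor by which they can raise it is unbounded for $a<2$, equals $\sqrt{3/a}$ for $2<a\le3$, and equals one for $a\ge3$.

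## 1 INTRODUCTION

TwoNN converts the ratio of each point's two smallest neighbor distances into an estimate of intrinsic dimension (Facco et al., 2017; Denti et al., 2022). Anonymous (2026) determined what the pooled estimator reports when the sample size $n$ and the dimension $D$ grow together. For $\log n=o(D)$, it reports $\sqrt{8D\log n}$ on a uniform sphere and $\sqrt{(16/3)D\log n}$ on an isotropic Gaussian cloud. The constants differ even though every Gaussian point has norm $(1+o(1))\sqrt D$. The estimate therefore depends on something that the overall shape of the cloud does not show.

In practice, points are filtered and coordinates are rescaled before dimension is measured, often using the same data. We ask: *which values can TwoNN take after a negligible edit of a high-dimensional cloud?* We consider two kinds of edit. The first deletes a vanishing fraction of the points. The second applies a linear map that changes every distance by a factor $1+o(1)$. Either may depend on the sample in an arbitrary way.

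Edited points are neither independent nor Gaussian. The known laws fix one point, the anchor, and use the independence of its candidate neighbors, so their proofs do not apply. We instead fix the candidates and use the randomness of the anchor. For any nearly orthogonal set of candidates, the gap between the first two neighbors is then approximately exponential. Its rate is set by how rarely the first neighbor is selected.

For isotropic data, an anchor whose nearest neighbor is shared by $N$ anchors behaves as if the dimension were
$$
\sqrt{8D\log(n/N)}. \tag{1}
$$
A typical Gaussian anchor has $N=n^{1/3+o(1)}$, which explains the factor $2/3$ between the two laws above. The Gaussian value is set by about $n^{2/3}$ slightly short vectors. An edit changes it by handing their role to another group of points.

**Contributions.**

1. We prove an in-degree law for TwoNN that holds uniformly over all subsamples omitting $o(n)$ points.
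2. We find the exact range of TwoNN for every such deletion budget at subexponential sample sizes, and the critical budget at exponential sample sizes.
3. We find the exact range under fitted near-isometries, with transitions at $n\approx D^2$ and $n\approx D^3$.

## 2 NEIGHBOR-RATIO ESTIMATORS AND EDITED CLOUDS

Let $X_1,\dots,X_n$ be iid $\mathcal N(0,\Sigma)$ in $\mathbb R^D$, where $\Sigma=\Sigma_D$ has eigenvalues $\lambda_j\ge0$. Put $T_r=\operatorname{tr}(\Sigma^r)$, and let $r_2=T_1^2/T_2$ be the participation ratio. Limits are taken as $D\to\infty$ and $n\to\infty$. Throughout we use the assumptions of Anonymous (2026):

- **(A1)** $\sup_D\|\Sigma_D\|<\infty$.
- **(A2)** $T_1/D$ and $T_2/D$ have positive limits.

Given $S\subseteq\{1,\dots,n\}$ and an invertible matrix $A$, let $R_{i,1}\le R_{i,2}$ be the first two neighbor distances of $AX_i$ within $\{AX_j:j\in S\}$. Pooled TwoNN on the edited cloud is
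$$
\widehat d(S,A)=\frac{|S|-1}{\sum_{i\in S}L_i},\qquad L_i=\log\frac{R_{i,2}}{R_{i,1}}.
$$
We write $\widehat d(S)$ when $A=I$, $\widehat d(A)$ when nothing is deleted, and $\widehat d$ for the unedited value.

To state the known limit of $\widehat d$, put $h_j(t)=2t\lambda_j/(1+2t\lambda_j)$ and
$$
\mathcal C_D(t)=\frac1{2D}\sum_j\big[-\log\{1-h_j(t)\}-h_j(t)\{1-h_j(t)\}\big].
$$
Let $s$ solve $D\,\mathcal C_D(s)=\log(n-1)$, and set $d_{\rm eff}=d_{\rm eff}(n)=\sum_j\{2h_j(s)-h_j(s)^2\}$.

**Theorem 2.1** (Anonymous, 2026, Theorem 3.1)**.** *If $\log n=O(D)$, then $\widehat d/d_{\rm eff}\to1$ in probability. In the unedited cloud, $(d_{\rm eff}L_1,d_{\rm eff}L_2)$ converges in law to a pair of independent unit exponentials.*

Following that paper, we call $\log n=o(D)$ the shallow regime. There, Taylor expansion gives
$$
d_{\rm eff}=\big(\sqrt{2/3}+o(1)\big)\,d_\circ,\qquad d_\circ=\sqrt{8r_2\log n}. \tag{2}
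$$
For $\Sigma=I$, $d_\circ$ is the spherical value. Only our result at exponential sample sizes uses Theorem 2.1.

## 3 DELETION LAWS

### 3.1 In-degree law

For $i\in S$, let $N_i(S)$ count the points of $S$, including $i$, that have the same nearest neighbor in $S$ as $X_i$.

**Theorem 3.1** (Uniform in-degree law)**.** *In the shallow regime, for every budget $k=o(n)$,*
$$
\max_{|S|\ge n-k}\left|\frac{\widehat d(S)}{|S|}\sum_{i\in S}\frac1{\sqrt{8r_2\log\{n/N_i(S)\}}}-1\right|\xrightarrow{\mathbb P}0 .
$$

Thus TwoNN is the harmonic mean of the local values (1), with $r_2$ in place of $D$. These values use no distances and no second neighbors. Once $r_2$ is given, the unweighted first-neighbor graph determines the estimate.

### 3.2 Exact range under deletions

**Theorem 3.2** (Deletion range)**.** *In the shallow regime, let $1\le k=o(n)$ and $\log k/\log n\to\gamma\in[0,1]$. Put $g=\max(\gamma,2/3)$. Then*
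$$
\left\{\frac{\widehat d(S)}{d_\circ}:|S|\ge n-k\right\}\longrightarrow\left[\frac{\sqrt g+\sqrt{8(1-g)}}3,\ \sqrt g\right]
$$
*in Hausdorff distance, in probability. Deleting the $k$ shortest vectors attains the upper endpoint.*

For $\gamma\le2/3$ the interval is the single point $\sqrt{2/3}$. For $\gamma=1$, as with $k=n/\log n$, it is $[1/3,1]$. Removing the short vectors raises TwoNN to the spherical value. Restoring slightly more than $n^{1/9}$ of the shortest ones brings it down to about a third of that value. No other deletion of $o(n)$ points goes further in either direction, even if it is chosen after inspecting every ratio.

Table 1: Limiting extremes of $\widehat d(S)/\widehat d$ given by Theorem 3.2.

| Budget exponent $\gamma$ | $\le 2/3$ | $0.8$ | $0.9$ | $1$ |
|---|---|---|---|---|
| Minimum | 1 | 0.88 | 0.75 | 0.41 |
| Maximum | 1 | 1.10 | 1.16 | 1.22 |

**Origin of the interval.** A candidate can be close to an anchor because it is short or because it is aligned with the anchor. Measure these advantages by $\beta$ and $z$, in the units of Appendix A. The available pairs fill the ellipse $2\beta^2+z^2\le1$. The nearest neighbor maximizes $\beta+z$, while TwoNN reports $z\,d_\circ$. About $n^{1-2\beta^2}$ points have shortness $\beta$, so the budget cannot remove the levels below $\sqrt{(1-\gamma)/2}$. The winner must beat those levels, which confines it to a cap of the ellipse. The interval is the projection of this cap onto the $z$-axis.

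### 3.3 Deletion threshold at exponential sample sizes

Define
$$
\mathcal I=\frac12\sum_j\log\left\{1+\frac{h_j(s)^2}{1-h_j(s)}\right\}.
$$
This is the mutual information of the Gaussian pair that approximates an anchor and its nearest neighbor (Appendix D).

**Theorem 3.3** (Critical deletion budget)**.** *Suppose $\log n/D\to c\in(0,\infty)$. Then $\limsup\mathcal I/\log n<1$, and the following hold for every fixed $\varepsilon>0$.*

*(i) The maximum of $|\widehat d(S)/d_{\rm eff}-1|$ over $|S|\ge n-e^{\mathcal I-\varepsilon D}$ tends to zero in probability.*

*(ii) There is $\delta>0$ such that, with probability tending to one, some $S$ with $|S|\ge n-e^{\mathcal I+\varepsilon D}$ has $\widehat d(S)\le(1-\delta)d_{\rm eff}$.*

Even when the sample resolves a fixed fraction of the dimension, a polynomially small fraction of its points controls the estimate. As $c\downarrow0$, the ratio $\mathcal I/\log n$ approaches $2/3$, matching Theorem 3.2.

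## 4 COORDINATE DEPENDENCE UNDER NEAR-ISOMETRIES

A linear readout can absorb any invertible change of hidden coordinates (Kornblith et al., 2019; Cain, 2026). Anonymous (2026) showed that strongly anisotropic changes of this kind can move TwoNN substantially. We consider maps that are asymptotically isometries:
$$
\mathcal A=\{A:\|A^\top A-I\|\le\varepsilon_D\},\qquad \varepsilon_D\to0,\qquad \varepsilon_D\ge\max\left\{\frac1{\log D},\Big(\frac{\log n}D\Big)^{1/4}\right\}.
$$
A member of $\mathcal A$ chosen independently of the sample changes $r_2$, and hence shallow TwoNN, by a factor $1+o(1)$. Fitted maps behave differently. By continuity their TwoNN values form an interval, whose endpoints are as follows.

**Theorem 4.1** (Near-isometry range)**.** *In the shallow regime, the following limits hold in probability.*

*(i) $\inf_{A\in\mathcal A}\widehat d(A)/d_{\rm eff}\to0$. A rank-one perturbation of the identity suffices.*

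*(ii) If $n=o(D^2/\log^3D)$, then $\sup_{A\in\mathcal A}\widehat d(A)/d_{\rm eff}\to\infty$.*

*(iii) If $D^2\log D=o(n)$ and $\log n/\log D\to a\in[2,\infty]$, then*
$$
\sup_{A\in\mathcal A}\frac{\widehat d(A)}{d_{\rm eff}}\longrightarrow\max\left\{1,\sqrt{3/a}\right\}.
$$

A map has about $D^2$ parameters. Below $n\approx D^2$, these suffice to give every anchor two almost equidistant neighbors. Above that size, the best the map can do is promote about $D^2$ points to serve as everyone's neighbors. This raises TwoNN exactly when they outnumber the $n^{2/3}$ points already in that role, which gives the transition at $D^3$.

The upper bound in (iii) does not follow from continuity. The permitted distortion is far larger than a typical log ratio, and it can replace almost every nearest neighbor.

## 5 RELATED WORK

**Neighbor-ratio limits.** Penrose & Yukich (2013) and Ong et al. (2026) prove limit theorems for neighbor-based dimension estimators in fixed dimension. Anonymous (2026) is the closest work. It supplies the growing-dimensional targets, constructs deterministic maps that alter them, and compares in-sample with disjoint fitting empirically. These limit theorems concern iid clouds. We know of no earlier law for TwoNN that is uniform over data-dependent edits. Worst-case deletion is an established sensitivity criterion for smooth estimators (Broderick et al., 2020).

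**Hubs and selected codewords.** Uneven in-degrees in high dimension are studied by Newman et al. (1983) and Radovanović et al. (2010). For isotropic Gaussians with $D\asymp\log n$, Chen (2026) finds the limiting norm of the nearest neighbor and the growth exponent of shared-neighbor counts. In random coding, the tilted law of the selected codeword and the role of mutual information in its entropy are due to Zamir & Rose (2001) and Kontoyiannis & Zamir (2006). Theorem 3.3 turns that structure into a deletion threshold.

Quemy (2026) observes that trimming short rows lowers TwoNN on token embeddings containing a cluster near the origin. Theorem 3.2 shows that sensitivity to trimming needs no such cluster, and that its sign is reversed for shallow Gaussian data.

**Proof ingredients.** Conditioning a Gaussian winner to obtain a truncated normal is standard in selective inference (Lee et al., 2016). Exponential limits for top gaps underlie the test of Lockhart et al. (2014), and arXiv:2612.44832 bounds small-gap probabilities under general dependence. The optimization over an ellipse is a random-energy-model calculation (Derrida, 1981). Lemma E.1 adapts the identity-perturbation idea from ellipsoid fitting (Kane & Diakonikolas, 2023; Potechin et al., 2023). Our additions are the uniform passage to edited clouds, the in-degree law, and the matching upper and lower bounds.

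## 6 SCOPE AND LIMITATIONS

The results are first-order limits for pooled TwoNN on Gaussian data. We give no convergence rates and report no experiments. Several errors decay only with $\log n$, so Table 1 is not a finite-sample calibration. The ranges describe worst cases, and a particular filter or fitted map may do much less.

At exponential sample sizes we determine the deletion threshold, but not the range above it. Theorem 4.1 does not cover the supremum between $n\asymp D^2/\log^3D$ and $n\asymp D^2\log D$.

## REFERENCES

Anonymous. What does TwoNN measure? Sample-resolution laws in high dimensions. Submission to ICLR 2027, 2026.

T. Broderick, R. Giordano, and R. Meager. An automatic finite-sample robustness metric: When can dropping a little data make a big difference? arXiv:2011.14999, 2020.

J. Cain. Gauge freedom and metric dependence in neural representation spaces. arXiv:2603.06774, 2026.

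H. Chen. Dimension changes the scale-signal channel in nearest-neighbor two-sample testing. arXiv:2610.41271, 2026.

A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 2nd edition, 1998.

F. Denti, D. Doimo, A. Laio, and A. Mira. The generalized ratios intrinsic dimension estimator. *Scientific Reports*, 12:20005, 2022.

B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 24(5), 1981.

E. Facco, M. d'Errico, A. Rodriguez, and A. Laio. Estimating the intrinsic dimension of datasets by a minimal neighborhood information. *Scientific Reports*, 7:12140, 2017.

D. Kane and I. Diakonikolas. A nearly tight bound for fitting an ellipsoid to Gaussian random points. *COLT*, 2023.

I. Kontoyiannis and R. Zamir. Mismatched codebooks and the role of entropy coding in lossy data compression. *IEEE Trans. Inf. Theory*, 52(5), 2006.

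S. Kornblith, M. Norouzi, H. Lee, and G. Hinton. Similarity of neural network representations revisited. *ICML*, 2019.

J. D. Lee, D. L. Sun, Y. Sun, and J. E. Taylor. Exact post-selection inference, with application to the lasso. *Annals of Statistics*, 44(3), 2016.

R. Lockhart, J. Taylor, R. J. Tibshirani, and R. Tibshirani. A significance test for the lasso. *Annals of Statistics*, 42(2), 2014.

*Near-optimal clusters in dependent Gaussian vectors.* Preprint, arXiv:2612.44832.

C. M. Newman, Y. Rinott, and A. Tversky. Nearest neighbors and Voronoi regions in certain point processes. *Advances in Applied Probability*, 15(4), 1983.

E.-J. Ong, O. Bobrowski, G. Reinert, and P. Skraba. A universal nearest-neighbor estimator for intrinsic dimensionality. arXiv:2603.10493, 2026.

M. D. Penrose and J. E. Yukich. Limit theory for point processes in manifolds. *Annals of Applied Probability*, 23(6), 2013.

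A. Potechin, P. Turner, P. Venkat, and A. S. Wein. Near-optimal fitting of ellipsoids to random points. *COLT*, 2023.

A. Quemy. A hub of short rows inflates intrinsic dimension estimation of token embeddings. arXiv:2608.29702, 2026.

M. Radovanović, A. Nanopoulos, and M. Ivanović. Hubs in space: Popular nearest neighbors in high-dimensional data. *JMLR*, 11, 2010.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

R. Zamir and K. Rose. Natural type selection in adaptive lossy compression. *IEEE Trans. Inf. Theory*, 47(1), 2001.

## A THE GAP LAW FOR FIXED CANDIDATES

Put $\ell=\sqrt{2\log n}$ and $x_+=\max(x,0)$. We write "whp" for "with probability tending to one." The constant $C$ may change between lines. Appendices A, B, C and E concern the shallow regime.

The standard inequalities used below are in Vershynin (2018). We need the Hanson–Wright inequality in the following form. If $\zeta$ is standard Gaussian of dimension at most $2D$ and $\Gamma$ is a fixed matrix, then
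$$
\mathbb P\{|\zeta^\top\Gamma\zeta-\operatorname{tr}\Gamma|>C\|\Gamma\|\sqrt{Dt}\}\le2e^{-t},\qquad 0<t\le D. \tag{3}
$$

Let $(Z_j)_{j\in U}$, with $2\le|U|\le n$, be a centered Gaussian vector with variances $\sigma_j^2$ and
$$
|\operatorname{Cov}(Z_j,Z_l)-\delta_{jl}|\le\eta\le1/10. \tag{4}
$$
For arbitrary constants $b_j$, define the scores $W_j=Z_j+b_j$. Let $J$ index the largest score, and let $G$ be the gap between the two largest. Put
$$
w=W_J/\ell,\qquad z=Z_J/\ell,\qquad \beta_j=b_j/\ell,\qquad m=\mathbb Ew.
$$
We call $\beta_j$ the *level* of $j$, and $V=(w,z,G)$ the *record*.

Three facts hold as $n\to\infty$ and $\eta\to0$, for fixed $\alpha\ge0$.

- **(F1)** Gaussian concentration gives $\mathbb P(|w-m|>t)\le2e^{-t^2\ell^2/4}$.
- **(F2)** If $\alpha>0$ and at least $n^{\alpha-o(1)}$ indices have level at least $\beta$, then $m\ge\beta+\sqrt\alpha-o(1)$. This is the Sudakov–Fernique comparison with independent $\mathcal N(0,1-2\eta)$ variables.
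- **(F3)** On a fixed set of at most $n^{\alpha+o(1)}$ indices, a union bound gives $\max_j Z_j/\ell\le\sqrt\alpha+o_{\mathbb P}(1)$.

**Lemma A.1** (Overshoot representation)**.** *Put $\xi=Z_J/\sigma_J$. There is a unit exponential variable $E$, independent of $J$, such that*
$$
G\ge\frac{(1-3\eta)E}{\xi_++1},\qquad\text{and}\qquad G\le\frac{(1+3\eta)E}{\sqrt{\xi^2-2E}}\quad\text{whenever }\xi>\sqrt{2E}.
$$

*Proof.* Fix $j$ and let $\xi_j=Z_j/\sigma_j$. For $l\ne j$, write $Z_l=c_l\xi_j+Z_l'$, where $|c_l|\le2\eta$ and $Z'$ is independent of $\xi_j$. The function
$$
t\longmapsto\sigma_jt+b_j-\max_{l\ne j}(c_lt+Z'_l+b_l)
$$
is piecewise linear with slopes in $[1-3\eta,1+3\eta]$. Its unique zero $\tau_j$ depends only on $Z'$. Almost surely, $J=j$ exactly when $\xi_j>\tau_j$. On that event, $G/(\xi_j-\tau_j)\in[1-3\eta,1+3\eta]$.

Let $\overline\Phi$ be the standard normal tail. Put $\tau=\tau_J$ and $E=\log\{\overline\Phi(\tau)/\overline\Phi(\xi)\}$. Conditioning on $Z'$ gives
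$$
\mathbb P(J=j,E>x)=e^{-x}\,\mathbb E\overline\Phi(\tau_j)=e^{-x}\,\mathbb P(J=j).
$$
Thus $E$ is unit exponential and independent of $J$.

The normal hazard rate at $t$ lies between $t_+$ and $t_++1$, and $E$ is its integral over $[\tau,\xi]$. Hence $E\le(\xi_++1)(\xi-\tau)$, which proves the first bound. If $\xi>\sqrt{2E}$, then $E\ge(\xi^2-\tau_+^2)/2$ implies $\tau\ge\sqrt{\xi^2-2E}$. The second bound follows from $E\ge\tau(\xi-\tau)$. □

Fix $C_0>0$, and define
$$
\overline G=\min(G,C_0\ell),\qquad Q=\ell\overline G+\ell^2\mathbf 1\{z<1/4\},\qquad \psi(z)=\frac1{\max(z,1/4)}.
$$

**Corollary A.2** (Mean gap and exponential moment)**.** *Suppose $\eta\to0$ and $m-\max_j\beta_j\ge0.28$. There is $t_0>0$, depending only on $C_0$, such that eventually*
$$
\mathbb Ee^{t_0Q}\le3,\qquad \mathbb E[\ell\overline G]=\mathbb E\psi(z)+o(1).
$$
*Both statements are uniform over the covariances and levels satisfying these hypotheses.*

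*Proof.* Put $z_j^0=m-\beta_j\ge0.28$, so that $z=z_J^0+(w-m)$. By (F1), the event $\{z\ge1/4,\ E\le\ell^2/100\}$ fails with probability at most $3e^{-c_1\ell^2}$, for an absolute $c_1>0$. On this event, Lemma A.1 gives $Q\le6E$ once $\eta$ is small. We always have $Q\le(C_0+1)\ell^2$. Therefore
$$
\mathbb Ee^{t_0Q}\le(1-6t_0)^{-1}+3e^{\{t_0(C_0+1)-c_1\}\ell^2},
$$
which is eventually at most $3$ if $t_0$ is small.

Lemma A.1 and (F1) also give $\ell\overline G=E/z_J^0+o_{\mathbb P}(1)$. Both sides are uniformly integrable, and $E$ is independent of $J$. Thus $\mathbb E[\ell\overline G]=\mathbb E[1/z_J^0]+o(1)=\mathbb E\psi(z)+o(1)$. The argument applies to every admissible sequence, which gives uniformity. □

## B TRANSFER TO AN EDITED CLOUD

### B.1 Scores and levels

Write an edit as $\theta=(S,M)$, where $M=A^\top A$ and $\|M-I\|\le\varepsilon_D\to0$. Define
$$
Z(x,y)=\frac{x^\top My}{\sqrt{T_2}},\qquad b(y)=\frac{\operatorname{tr}(M\Sigma)-y^\top My}{2\sqrt{T_2}}.
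$$
Then
$$
\|A(x-y)\|^2=x^\top Mx+\operatorname{tr}(M\Sigma)-2\sqrt{T_2}\,\{Z(x,y)+b(y)\}. \tag{5}
$$
The nearest candidates are those with the largest scores $Z+b$. Each $i\in S$ therefore has a nearest neighbor $J_i$ and a record $V_i=(w_i,z_i,G_i)$ in the edited cloud. The record depends only on $M$, the anchor, and its first two neighbors.

By (3) and a union bound, the event
$$
\Omega=\big\{|X_i^\top\Sigma^rX_j-\delta_{ij}T_{r+1}|\le C\ell\sqrt D\ \text{ for all }i,j\le n,\ r\in\{0,1\}\big\}
$$
holds whp. It has two consequences, both uniform over edits.

First, for a fresh anchor $X\sim\mathcal N(0,\Sigma)$, the variables $Z(X,X_j)$ satisfy (4) conditionally on the sample, with $\eta=O(\ell/\sqrt D+\varepsilon_D)\to0$.

Second, every squared interpoint distance is $2T_1(1+o(1))$. Equation (5) gives $R_{i,2}^2-R_{i,1}^2=2\sqrt{T_2}\,G_i$, so $L_i=(1+o(1))G_i/(2\sqrt{r_2})$. For $|S|=n-o(n)$, this yields
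$$
\frac{d_\circ}{\widehat d(S,A)}=\frac{1+o(1)}{|S|}\sum_{i\in S}\ell G_i. \tag{6}
$$

We also need the distribution of the levels $\beta_j=b(X_j)/\ell$. For deterministic $M$, diagonalization gives $b(X_j)=\sum_r\kappa_r(1-\zeta_r^2)$ with independent standard normal $\zeta_r$. Here $\max_r\kappa_r=O(D^{-1/2})$ and $\sum_r\kappa_r^2\to1/4$. Since $\ell=o(\sqrt D)$, we have $\ell^{-2}\log\mathbb Ee^{t\ell b(X_j)}\to t^2/4$ for every real $t$. The Gärtner–Ellis theorem (Dembo & Zeitouni, 1998, Theorem 2.3.6) gives, for fixed $\beta\ge0$,
$$
\mathbb P(\beta_j\ge\beta)=n^{-2\beta^2+o(1)}. \tag{7}
$$
This holds along every admissible sequence of matrices, so it is uniform in $M$.

### B.2 Decoupling the edit from the anchors

Let $\Theta$ be a deterministic finite family of edits with $\log|\Theta|=o(n)$ and $\min_\Theta|S|=n-o(n)$. Let $\widehat\theta=(\widehat S,\widehat M)\in\Theta$ be any function of the sample.

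Choose $q=o(n)$ with $\log(2|\Theta|)=o(q)$. Independently of the sample, draw a uniform $q$-element subset $B$ of $\{1,\dots,n\}$. Let $P_{\theta,B}$ be the conditional law of the record of a fresh anchor whose candidates are $S\setminus B$. Abbreviate $P=P_{\widehat\theta,B}$. Let $\widehat P$ be the empirical law of the records $V_i$, $i\in\widehat S$, in the cloud edited by $\widehat\theta$.

**Lemma B.1** (Uniform transfer)**.**

*(a) For deterministic, uniformly bounded functions $f=f_D$ of the record, $\widehat Pf-Pf\to0$ in probability.*

*(b) Suppose that, on an event $\Omega'$ determined by the sample, $P_{\theta,B}\,e^{t_0Q}\le3$ for every $\theta\in\Theta$ and every possible $B$. Then for each $K\ge0$,*
$$
\limsup\ \mathbb E\big[\mathbf 1_{\Omega'}\widehat P(Q-K)_+\big]\le3e^{-t_0K}/t_0 .
$$

*Proof.* For $i\in B$, let $V_i^\theta$ be the record of $X_i$ against the candidates $S\setminus B$. Given $B$ and $(X_j)_{j\notin B}$, these $q$ records are iid with law $P_{\theta,B}$.

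Call $i$ *clean* if $i\in B\cap\widehat S$ and its first two neighbors in the edited cloud lie outside $B$. A clean index has $V_i^{\widehat\theta}=V_i$. Given the sample, every $i\in\widehat S$ is clean with the same probability $(1-o(1))q/n$. Hence all but $o_{\mathbb P}(q)$ members of $B$ are clean.

For (a), Hoeffding's inequality and a union bound over $\Theta$ give
$$
q^{-1}\sum_{i\in B}f(V_i^{\widehat\theta})=Pf+o_{\mathbb P}(1).
$$
Chebyshev's inequality for sampling without replacement, applied given the sample, gives
$$
q^{-1}\sum_{i\in B\cap\widehat S}f(V_i)=\widehat Pf+o_{\mathbb P}(1).
$$
The two sums agree on clean indices, which proves (a).

For (b), put $f=(Q-K)_+$. Let $\Omega_B\supseteq\Omega'$ be the event that the moment bound holds for all $\theta$ at the drawn set $B$. This event depends only on $B$ and $(X_j)_{j\notin B}$. On it, $P_{\theta,B}\,e^{t_0f}\le1+3e^{-t_0K}$. Bounding a maximum of exponentials by their sum and applying Jensen's inequality gives
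$$
\mathbb E\Big[\mathbf 1_{\Omega_B}\max_{\theta\in\Theta}\sum_{i\in B}f(V_i^\theta)\Big]\le\frac{\log|\Theta|+3qe^{-t_0K}}{t_0}.
$$
Since $f\ge0$, the maximum is at least the sum of $f(V_i)$ over clean indices. Given the sample, that sum has mean $(1-o(1))q\,\widehat Pf$. Divide by $q$. □

Below, $o_{\mathbb P}$ statements about a fresh record $(w,z,G)\sim P$ refer to the joint law of the sample, $B$, and the fresh anchor. We write $m=Pw$.

## C DELETIONS AT SHALLOW RESOLUTION

### C.1 Reduction to the position of the nearest neighbor

For $g\in[2/3,1]$, define
$$
\beta_g=\sqrt{\frac{1-g}2},\qquad m_g=\beta_g+\sqrt g\ge1,\qquad z_g=\frac{\sqrt g+\sqrt{8(1-g)}}3 .
$$

**Lemma C.1** (Projection of the cap)**.** *If $\beta+z\ge m_g$ and $2\beta_+^2+z_+^2\le1$, then $z_g\le z\le\sqrt g$.*

*Proof.* We have $z\le1\le m_g$, so $\beta\ge m_g-z\ge0$. Also $z\ge1-1/\sqrt2>0$. Hence $2(m_g-z)^2+z^2\le1$. The corresponding quadratic equation has the root $\sqrt g$. Its roots sum to $4m_g/3$, so the other root is $z_g$. □

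By compactness, $o(1)$ errors in the hypotheses produce an $o(1)$ error in the conclusion.

Now let $\Theta$ consist of all edits $(S,I)$ with $|S|\ge n-k$. Since $k=o(n)$, we have $\log|\Theta|=o(n)$.

**Proposition C.2** (TwoNN after arbitrary deletions)**.** *For every sample-dependent $\widehat S$ with $|\widehat S|\ge n-k$,*
$$
\frac{d_\circ}{\widehat d(\widehat S)}=P\psi(z)+o_{\mathbb P}(1)=\widehat P\psi(z)+o_{\mathbb P}(1),\qquad \widehat PQ=O_{\mathbb P}(1). \tag{8}
$$
*If $k\le n^{g+o(1)}$ with $g\in[2/3,1]$, then the fresh anchor satisfies*
$$
\beta_J+z\ge m_g-o_{\mathbb P}(1),\qquad 2(\beta_J)_+^2+z_+^2\le1+o_{\mathbb P}(1). \tag{9}
$$

*Proof.* By (7) and binomial concentration,
$$
\#\{j\le n:\beta_j\ge\beta\}=n^{1-2\beta^2+o_{\mathbb P}(1)}\qquad\text{for fixed }0\le\beta<1/\sqrt2. \tag{10}
$$
A union bound gives $\max_j\beta_j\le1/\sqrt2+o_{\mathbb P}(1)$. Since $b(X_j)$ has mean zero and variance $1/2$, all but $o_{\mathbb P}(n)$ levels exceed any fixed negative number.

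Let $\Omega'$ be the event that $\Omega$ holds, all levels are at most $0.71$, and at least $n/2$ levels exceed $-0.001$. It holds whp. On $\Omega'$, (F2) eventually gives $m\ge0.99$ for every candidate set $S\setminus B$. Corollary A.2 therefore applies to every $P_{\theta,B}$.

Choose $C_0$ so that $G_i\le C_0\ell$ on $\Omega$ for every $S$ and $i$. Apply Lemma B.1(a) to $\min(\ell\overline G,K)$. The remainder is at most $(Q-K)_+$, which Lemma B.1(b) controls under $\widehat P$ and Corollary A.2 controls under $P$. Letting $K\to\infty$ gives
$$
\widehat P[\ell G]=P[\ell\overline G]+o_{\mathbb P}(1)=P\psi(z)+o_{\mathbb P}(1).
$$
Now (8) follows from (6), Lemma B.1(a) for $\psi(z)$, and Lemma B.1(b) with $K=0$.

Suppose $g<1$ and fix $0\le\beta<\beta_g$. The count in (10) is of larger order than $k$. The independent set $B$ contains only an $o_{\mathbb P}(1)$ fraction of the points counted. Thus (F2) gives $m\ge\beta+\sqrt{1-2\beta^2}-o_{\mathbb P}(1)$. Let $\beta\uparrow\beta_g$ and use (F1) to obtain the first part of (9). For $g=1$, apply the same argument to the levels above $-\delta$ and let $\delta\downarrow0$.

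For the second part, divide the nonnegative levels into slices of width $\delta$. The slice starting at $\beta$ has at most $n^{1-2\beta^2+o_{\mathbb P}(1)}$ points, and whp all slices with $2\beta^2>1$ are empty. Apply (F3) to the finitely many remaining slices and to the set of negative levels. Then let $\delta\downarrow0$. □

### C.2 Proof of the deletion range

*Proof of Theorem 3.2.* Let $\widehat S$ maximize the distance from $\widehat d(S)/d_\circ$ to $[z_g,\sqrt g]$. By (9) and Lemma C.1, $z$ lies within $o_{\mathbb P}(1)$ of this interval. Since $z_g\ge1/3$, we have $\psi(z)=1/z$ on a neighborhood of it. Equation (8) then shows that the maximal distance tends to zero. This proves the theorem when $\gamma\le2/3$.

Let $g=\gamma>2/3$. It remains to approximate each fixed $z_*\in(z_g,\sqrt g)$. Put $\beta_*=\sqrt{(1-z_*^2)/2}$. Then $\beta_*>\beta_g$. Because $z_*$ lies strictly between the roots in Lemma C.1, we also have $\beta_*+z_*>m_g$.

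Fix $0<\delta<\beta_*+z_*-m_g$. Delete every point with level above $\beta_g+\delta$, except those in the band $[\beta_*,\beta_*+\delta]$. By (10), this deletes fewer than $k$ points whp. Otherwise delete nothing.

The band contains $n^{z_*^2+o_{\mathbb P}(1)}$ points outside $B$. Facts (F1) and (F2) give $w\ge\beta_*+z_*-o_{\mathbb P}(1)$. The function $\beta\mapsto\beta+\sqrt{1-2\beta_+^2}$ increases up to $1/\sqrt6\ge\beta_g$ and has slope at most one. By (9), a winner with level at most $\beta_g+\delta$ would therefore have $w\le m_g+\delta+o_{\mathbb P}(1)$. Hence the winner lies in the band whp, and
$$
z_*-\delta-o_{\mathbb P}(1)\le z\le z_*+o_{\mathbb P}(1).
$$
By (8), the same bounds hold for $\widehat d(\widehat S)/d_\circ$. Taking $\delta$ small and $z_*$ in a fine finite grid proves Hausdorff convergence.

Finally, deleting the $k$ shortest vectors leaves only levels at most $\beta_g+o_{\mathbb P}(1)$, by (10). Then (9) gives $z\ge m_g-\beta_g-o_{\mathbb P}(1)=\sqrt g-o_{\mathbb P}(1)$. □

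### C.3 Proof of the in-degree law

*Proof of Theorem 3.1.* Let $\widehat S$ attain the maximum in the theorem. Let $N(j)$ be the in-degree of $j$ in its nearest-neighbor graph, so that $N_i=N(J_i)$. Put $z_j^0=m-\beta_j$ and fix $0<\delta\le0.01$.

We use two counting bounds. First, whp,
$$
\#\{i\ne j:Z(X_i,X_j)\ge t\ell\}\le n^{1-t^2+\delta}\qquad\text{for all }j\le n,\ t\in[0,1]. \tag{11}
$$
Indeed, given $X_j$ with $X_j^\top\Sigma X_j\le(1+\eta)T_2$, this count is binomial with mean at most $n^{1-t^2/(1+\eta)}$. Apply Chernoff's inequality, then take a union bound over $j$ and a fine finite grid of $t$.

Second, (F2) applied to the levels at least $m-t$ gives, for fixed $t>0$,
$$
\#\{j\in\widehat S\setminus B:z_j^0\le t\}\le n^{t^2+o(1)}. \tag{12}
$$

Call an anchor *regular* if $|w_i-m|\le\delta$, $1/4\le z_i\le1+\delta$, and $J_i\notin B$. Only $o_{\mathbb P}(n)$ anchors are irregular. To see this, note that the fresh anchor satisfies the first two conditions whp, by (F1) and by (9) with $g=1$. Also $m\in[0.99,1.8]$ whp. Lemma B.1(a), applied to indicators of finitely many short intervals, transfers both conditions to $\widehat P$. The third condition holds for most anchors because $B$ is independent of the sample.

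Every regular anchor has $|z_i-z^0_{J_i}|\le\delta$. By (11), a candidate $j$ therefore receives at most $n^{1-(z_j^0)^2+C\delta}$ regular anchors. Candidates that receive more irregular than regular anchors receive $o_{\mathbb P}(n)$ anchors in total. Thus $N_i\le n^{1-z_i^2+C\delta}$ for all but $o_{\mathbb P}(n)$ anchors.

For the reverse bound, let $t\le2$ be a positive multiple of $\delta$. Consider the candidates outside $B$ with $z_j^0\in(t-\delta,t]$ and $N(j)<n^{1-t^2-\delta}$. By (12), they receive at most $n^{1-\delta+o(1)}$ anchors. Summing over $t$ shows that $N_i\ge n^{1-z_i^2-C\delta}$ for all but $o_{\mathbb P}(n)$ anchors.

Put $v_i=\sqrt{\log n/\log(n/N_i)}$. Since $\delta$ is arbitrary, $v_i-\psi(z_i)\to0$ in probability for a uniformly chosen $i\in\widehat S$.

It remains to control large values of $v_i$. If $N_i\le n^{0.95}$, then $v_i\le\sqrt{20}$. By (11) with $t=1/4$, a candidate with larger in-degree receives at least half of it from anchors with $z_i<1/4$. There are at most $n\widehat PQ/\ell^2=O_{\mathbb P}(n/\ell^2)$ such anchors. Hence only $O_{\mathbb P}(n/\ell^2)$ anchors have $N_i>n^{0.95}$. In particular, whp all $N_i\le n/e$, so all $v_i\le\ell$. These anchors contribute $O_{\mathbb P}(1/\ell)$ to the average of $v_i$.

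Consequently $|\widehat S|^{-1}\sum_iv_i=\widehat P\psi(z)+o_{\mathbb P}(1)$. By (8), this equals $d_\circ/\widehat d(\widehat S)+o_{\mathbb P}(1)$. By (9), it is at least $1-o_{\mathbb P}(1)$. Taking the ratio proves the theorem. □

## D DELETIONS AT EXPONENTIAL SAMPLE SIZES

Work on the range of $\Sigma$, and let $\mu=\mathcal N(0,\Sigma)$. Under (A1)–(A2), a fixed fraction of the eigenvalues is bounded below. Hence $s$ stays in a compact subset of $(0,\infty)$. On such subsets, the derivatives of $\mathcal C_D(t)$ and of $D^{-1}\sum_j\{2h_j(t)-h_j(t)^2\}$ lie between two positive constants.

Define
$$
\Lambda_t(x,y)=-t\|x-y\|^2-\log\int e^{-t\|x-y'\|^2}\mu(\mathrm dy'),\qquad \pi_t=e^{\Lambda_t}\,\mu\otimes\mu .
$$
Under $\pi_t$, the first point has law $\mu$. Given that it equals $x$, the second has independent eigencoordinates $\mathcal N\big(h_j(t)x_j,\lambda_j\{1-h_j(t)\}\big)$.

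Let $\nu$ be the second marginal of $\pi_s$, and put $\phi=\log(\mathrm d\nu/\mathrm d\mu)$. The variances under $\nu$ are $\lambda_ju_j$, where $u_j=1-h_j(s)+h_j(s)^2\in[3/4,1]$. The Gaussian relative-entropy formula gives
$$
\mathbb E_{\pi_t}\Lambda_t=D\,\mathcal C_D(t),\qquad \mathcal K:=\mathbb E_\nu\phi=\frac12\sum_j(u_j-1-\log u_j)=\log(n-1)-\mathcal I. \tag{13}
$$
A fixed fraction of the $u_j$ is bounded away from one. Thus $\mathcal K\asymp D$, which proves $\limsup\mathcal I/\log n<1$.

For $t\in[s/2,s]$, each of $\Lambda_s$, $\Lambda_t$ and $\phi$ is, under $\pi_t$, a constant plus a Gaussian quadratic form of bounded norm. By (3), there is $c_0>0$ such that each deviates from its mean by more than $\kappa D$ with probability at most $2e^{-c_0\kappa^2D}$, for $0<\kappa\le1$.

**Lemma D.1** (Localization of the first two neighbors)**.** *For every $\kappa\in(0,1)$, there are $\kappa'\in(0,\kappa]$ and $\alpha\in(0,c/2)$ with the following property for large $D$. Draw an anchor $X$ and $n-1$ candidates independently from $\mu$, and put $n'=\lceil ne^{-\alpha D}\rceil$. With probability at least $1-e^{-\alpha D}$, the ball*
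$$
\mathcal B(X)=\{y:\Lambda_s(X,y)\ge\log n-\kappa'D\}
$$
*contains at least two of the first $n'$ candidates, and contains no candidate with $|\phi(y)-\mathcal K|>\kappa D$.*

*Proof.* Take $\kappa'=\min(\kappa,c_0\kappa^2/2)$. By a change of measure to $\pi_s$, the expected number of candidates in $\mathcal B(X)$ with $|\phi-\mathcal K|>\kappa D$ is at most
$$
e^{\kappa'D}\,\nu\{|\phi-\mathcal K|>\kappa D\}\le2e^{-c_0\kappa^2D/2}.
$$

The function $t\mapsto D^{-1}\mathbb E_{\pi_t}\Lambda_s$ is Lipschitz, uniformly in $D$. We can therefore choose $t$ a small fixed distance below $s$ so that, for some fixed $\alpha_1>0$,
$$
\mathbb E_{\pi_t}\Lambda_s\ge\log n-\kappa'D/2,\qquad \mathbb E_{\pi_t}\Lambda_t\le\log n-3\alpha_1D .
$$
The event $\{\Lambda_s\ge\log n-\kappa'D,\ \Lambda_t\le\log n-2\alpha_1D\}$ then fails with exponentially small $\pi_t$-probability. Outside an exponentially small set of anchors $x$, its conditional probability is at least $1/2$. Undoing the tilt gives $\mu\{\mathcal B(x)\}\ge e^{2\alpha_1D}/(2n)$.

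For $\alpha\le\alpha_1$, the number of the first $n'$ candidates in $\mathcal B(x)$ is thus binomial with mean at least $e^{\alpha_1D}/2$. Apply Chernoff's inequality and take $\alpha$ small enough to absorb all failure probabilities. □

*Proof of Theorem 3.3.* It suffices to treat small $\varepsilon$, so assume $\varepsilon<1$ and $e^{\mathcal I+\varepsilon D}=o(n)$. Apply Lemma D.1 with $\kappa=\varepsilon/4$.

**(i)** Call a pair $(x,y)$ *typical* if $y\in\mathcal B(x)$ and $\phi(y)\le\mathcal K+\kappa D$. All but $O_{\mathbb P}(ne^{-\alpha D})$ anchors form typical pairs with both of their first two neighbors.

Since $\int e^{\Lambda_s(x,y)}\mu(\mathrm dx)=e^{\phi(y)}$, Markov's inequality and (13) give, for every $y$,
$$
\mu\{x:(x,y)\text{ is typical}\}\le e^{-\mathcal I+\varepsilon D/2}.
$$
Note that $ne^{-\mathcal I+\varepsilon D/2}\ge e^{\varepsilon D/2}$. By Chernoff's inequality and a union bound, whp no sample point is the second member of more than $2ne^{-\mathcal I+\varepsilon D/2}$ typical pairs.

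Any $e^{\mathcal I-\varepsilon D}$ deletions therefore remove or alter at most $3ne^{-\varepsilon D/2}+O_{\mathbb P}(ne^{-\alpha D})$ log ratios. Chi-square tail bounds and a union bound put all interpoint distances in $[\sqrt D/C,C\sqrt D]$ whp, for a large fixed $C$. Every log ratio in every subsample is then at most $2\log C$. Hence $\sum_iL_i$ changes by $o_{\mathbb P}(n/D)$, uniformly over the deletions. By Theorem 2.1, its original value is $(1+o_{\mathbb P}(1))n/d_{\rm eff}$, and $d_{\rm eff}\le D$. This proves (i).

**(ii)** Delete every $X_j$ with $j>n'$ and $\phi(X_j)\ge\mathcal K-\kappa D$. Since $\int e^\phi\,\mathrm d\mu=1$, the expected number deleted is at most $ne^{-\mathcal K+\kappa D}\le2e^{\mathcal I+\varepsilon D/4}$. The budget is respected whp.

For $i>n'$, let $L_i'$ be the log ratio of $X_i$ against $X_1,\dots,X_{n'}$. If $i$ survives and the event of Lemma D.1 holds for it, then its edited log ratio equals $L_i'$. This covers all but $o_{\mathbb P}(n)$ anchors.

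Put $d'=d_{\rm eff}(n'+2)$. For distinct $i,j>n'$, apply Theorem 2.1 to the cloud $X_1,\dots,X_{n'},X_i,X_j$. By exchangeability, one of $X_i,X_j$ is among the other's first two neighbors with probability at most $4/(n'+1)$. Hence $(d'L_i',d'L_j')$ converges to a pair of independent unit exponentials.

For fixed $K$, the average of $\min(d'L_i',K)$ over $i>n'$ therefore converges in $L^2$ to $1-e^{-K}$. Letting $K\to\infty$ gives $\widehat d(S)\le(1+o_{\mathbb P}(1))d'$. The derivative bounds at the start of this appendix give $d'\le(1-2\delta)d_{\rm eff}$ for some fixed $\delta>0$. □

## E NEAR-ISOMETRIES

### E.1 Planting prescribed inner products

Partition $\{1,\dots,p\}$, where $p\le n$, into deterministic blocks of size at most five. For $i,j$ in one block, let $\omega_{ij}=\omega_{ji}$ be a function of that block's points, with $|\omega_{ij}|\le C\ell$. Set $\omega_{ij}=0$ for all other $i,j\le n$. Put $\rho=(\sqrt p+\sqrt D)/D$.

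**Lemma E.1** (Planting)**.** *There is a symmetric matrix $M$, depending only on $X_1,\dots,X_p$, such that whp $\|M-I\|\le C\ell\rho$ and, uniformly in $i,j\le n$,*
$$
X_i^\top(M-I)X_j-\delta_{ij}\operatorname{tr}\{(M-I)\Sigma\}=\sqrt{T_2}\,\{\omega_{ij}+O(\ell^2\rho)\}. \tag{14}
$$

*Proof.* With $F$ ranging over the blocks, define
$$
\Delta_F=\sum_{u,v\in F}\omega_{uv}X_uX_v^\top,\qquad \Delta=\sum_F(\Delta_F-\mathbb E\Delta_F),\qquad M=I+\frac{\sqrt{T_2}}{T_1^2}\Delta .
$$
For a unit vector $e$, we have $|e^\top\Delta_Fe|\le C\ell\sum_{u\in F}(e^\top X_u)^2$. The variables $e^\top\Delta_Fe$ are therefore independent and subexponential at scale $O(\ell)$. Bernstein's inequality on a $1/4$-net of at most $9^D$ unit vectors gives
$$
\|\Delta\|\le C\ell(\sqrt{pD}+D)=C\ell\rho D^{3/2},
$$
except with probability $2e^{-D}$. This proves the norm bound.

Fix $i,j$. Obtain $\Delta'$ from $\Delta$ by subtracting $\Delta_F$ for the at most two blocks that contain $i$ or $j$. Then $\Delta'$ is independent of $(X_i,X_j)$. It obeys the same norm bound, because $\|\mathbb E\Delta_F\|\le C\ell$. By (3),
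$$
|X_i^\top\Delta'X_j-\delta_{ij}\operatorname{tr}(\Delta'\Sigma)|\le C\ell^2\rho D^2,
$$
except with probability $2n^{-3}+2e^{-D}$. These probabilities sum to $o(1)$ over all pairs.

On $\Omega$, each subtracted block satisfies $\operatorname{tr}(\Delta_F\Sigma)=O(\ell D)$ and
$$
X_i^\top\Delta_FX_j=T_1^2\,\omega_{ij}\mathbf 1\{i,j\in F\}+O(\ell^2D^{3/2}).
$$
Since $D^{3/2}\le\rho D^2$, adding these contributions proves (14). □

### E.2 Proof of the near-isometry range

In each construction, $A=M^{1/2}$. Let $Z^0$ and $b^0$ denote the score components at $M=I$, and put $e_{ij}=(\|X_i-X_j\|^2-2T_1)/(2\sqrt{T_2})$. Choose $C_1$ so that, on $\Omega$, all of $|e_{ij}|$, $|Z^0(X_i,X_j)|$ and $|b^0(X_j)|$ are at most $C_1\ell$ for $i\ne j$.

*Proof of Theorem 4.1(i).* Take $M=I-\varepsilon_DX_1X_1^\top/\|X_1\|^2$. On $\Omega$, squared distances to $X_1$ become $(2-\varepsilon_D)T_1+O(\ell\sqrt D)$. All other squared distances remain $2T_1+O(\ell\sqrt D)$. Since $\ell/\sqrt D=o(\varepsilon_D)$, every $i\ne1$ has $L_i=(1+o(1))\varepsilon_D/4$. Therefore
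$$
\widehat d(A)\le\frac{4+o(1)}{\varepsilon_D}=O(D^{1/4})=o(d_{\rm eff}).\qquad\square
$$

*Proof of Theorem 4.1(ii).* Apply Lemma E.1 with $p=n$ and blocks of sizes three to five. Set $\omega_{ii}=0$. For distinct $i,j$ in one block, set
$$
\omega_{ij}=2C_1\ell+e_{ij}\mathbf 1\{|e_{ij}|\le C_1\ell\}.
$$
The hypothesis on $n$ gives $\ell^3\rho\to0$ and $\ell\rho=o(1/\log D)$. Thus $A\in\mathcal A$ whp. By (14), for $i\ne j$,
$$
\|A(X_i-X_j)\|^2=2\operatorname{tr}(M\Sigma)+2\sqrt{T_2}\,\{e_{ij}-\omega_{ij}+O(\ell^2\rho)\}.
$$
On $\Omega$, the term $e_{ij}-\omega_{ij}$ equals $-2C_1\ell$ within blocks and is at least $-C_1\ell$ between blocks. Each anchor therefore has its first two neighbors in its own block, and $\max_i\ell G_i=O(\ell^3\rho)\to0$. Equations (6) and (2) finish the proof. □

*Proof of Theorem 4.1(iii).* Put $g=\max(2/a,2/3)$. By (2), we must show that $\sup_{\mathcal A}\widehat d(A)/d_\circ\to\sqrt g$.

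**Upper bound.** Let $\Theta$ be a $D^{-2}$-net, in operator norm, of the symmetric matrices with $\|M-I\|\le\varepsilon_D$, with no points deleted. A volume bound gives $\log|\Theta|=O(D^2\log D)=o(n)$. On $\Omega$, rounding $M$ to the net changes every score, and hence every $G_i$, by $O(D^{-3/2})$. Let $\widehat\theta\in\Theta$ minimize $\sum_iG_i$. By (6), it suffices to prove
$$
\widehat P[\ell G]\ge g^{-1/2}-o_{\mathbb P}(1). \tag{15}
$$

We first show that the fresh anchor has $z\le\sqrt g+o_{\mathbb P}(1)$. For $g=1$ this is (F3), so suppose $g<1$.

Fix $\beta\in[0,\beta_g]$, and let $n_M(\beta)$ count the sample points with level at least $\beta$ under $M$. Bernstein's inequality and a union bound show that, whp, every $M\in\Theta$ satisfies
$$
|n_M(\beta)-\mathbb En_M(\beta)|\le\tfrac12\mathbb En_M(\beta)+CD^2\log D .
$$
Here $D^2\log D\le n^{g+o(1)}$, and (7) gives $\mathbb En_M(\beta)=n^{1-2\beta^2+o(1)}$. Hence $n_{\widehat M}(\beta)\le n^{1-2\beta^2+o(1)}$, with a matching lower bound when $\beta<\beta_g$.

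The derivation of (9) now applies, with all levels above $\beta_g$ treated as a single slice. It gives
$$
\beta_J+z\ge m_g-o_{\mathbb P}(1),\qquad 2\min\{(\beta_J)_+,\beta_g\}^2+z_+^2\le1+o_{\mathbb P}(1).
$$
If $\beta_J\ge\beta_g$, the second inequality yields $z\le\sqrt g+o_{\mathbb P}(1)$. If $\beta_J<\beta_g$, Lemma C.1 yields the same bound.

The first bound of Lemma A.1 holds for arbitrary levels, so $\ell G\ge(1-o_{\mathbb P}(1))E/\sqrt g$. By Lemma B.1(a),
$$
\widehat P[\ell G]\ge\widehat P\min(\ell G,K)\ge\mathbb E\min(E/\sqrt g,K)-o_{\mathbb P}(1).
$$
Letting $K\to\infty$ proves (15).

**Lower bound.** For $a\ge3$, take $A=I$ and use Theorem 3.2 with $k=1$.

For $2\le a<3$, fix $0<\delta<1$. Apply Lemma E.1 with $p=\lfloor D^{2-\delta}\rfloor$, singleton blocks, and
$$
\omega_{jj}=2b^0(X_j)\mathbf 1\{|b^0(X_j)|\le C_1\ell\}-8C_1\ell .
$$
Since $\rho=O(D^{-\delta/2})$, we have $A\in\mathcal A$ whp. By (14), $b(X_j)=4C_1\ell+o(1)$ for every $j\le p$. The remaining $b(X_j)$, and all $Z(X_i,X_j)$ with $i\ne j$, change by $o(1)$.

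The first $p$ points thus have scores between $3C_1\ell-o(1)$ and $5C_1\ell+o(1)$, while all other scores are at most $2C_1\ell+o(1)$. Every anchor has its first two neighbors among the first $p$ points, and $G_i\le3C_1\ell$.

Condition on $X_1,\dots,X_p$, which determine $M$. The records of the anchors $i>p$ against these $p$ candidates are iid. The candidates' levels agree up to $o(1)$, so (F1)–(F3) show that both $z$ and $m-\max_{j\le p}\beta_j$ converge in probability to $\sqrt{(2-\delta)/a}>0.28$. Corollary A.2 with $C_0=3C_1$ and Chebyshev's inequality give
$$
\frac1n\sum_{i>p}\ell G_i\xrightarrow{\mathbb P}\sqrt{\frac a{2-\delta}} .
$$
The anchors $i\le p$ add $O(p\ell^2/n)=o(1)$. By (6), $\widehat d(A)/d_\circ\to\sqrt{(2-\delta)/a}$. Letting $\delta\downarrow0$ completes the proof. □
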